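# How Much Can Markov Sampling Help? A Sharp Exponent for Gradient Methods That Do Not See Sample Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Markov sampling can gain over independent sampling when an average of $n$ functions is minimized from gradients that carry no index. The indices come from a finite ergodic chain chosen without seeing the data. The stationary index is uniform, and the distance to stationarity after $t$ steps is at most $A\rho^t$, with $A$ and $\rho$ independent of $n$. For smooth strongly convex problems with fixed parameters and target accuracy $n^{-c}$, $c>2$, independent sampling is known to need about $n^2$ gradients. We show that the optimal exponent under Markov sampling is
$$\theta=\min\{2,\;1+\log_2(1/\rho)\}.$$
For every $\varepsilon>0$, every $A$ and all large $n$, no chain and no algorithm succeed with $n^{\theta-\varepsilon}$ gradients. If $A$ is a large enough constant, depending on $\rho$ and $\varepsilon$, an explicit chain and an accelerated method succeed with $n^{\theta+\varepsilon}$. Dependence therefore gives a polynomial saving exactly when $\rho>1/2$. We also show that unprojected methods with preset coefficients, including accelerated Markov gradient descent, cannot obtain this saving from any such chain.

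## 1 Introduction

Stochastic gradient descent (SGD) and its accelerated variants are usually analyzed with independent samples. A substantial literature replaces these samples by the trajectory of a Markov chain [6, 15]. Doan, Nguyen, Pham and Romberg [5] did this for Nesterov acceleration. Their method, accelerated Markov gradient descent (AMGD), has guarantees that match the independent ones up to logarithms when the chain mixes geometrically. For strongly convex objectives the rate is $\tilde O(1/K)$ after $K$ samples.

Later work measures what dependence costs. Beznosikov et al. [3] give accelerated bounds linear in the mixing time, together with chains on which this factor is needed. Even [7] proves lower bounds in terms of the hitting time.

Remark 3 of [5] raises the opposite question and leaves it aside: can an accelerated method benefit from Markov samples? There is evidence for SGD. Sun, Sun and Yin [15] report gains in experiments, and Hu, Doshi and Eun [10] show that a sampler with smaller asymptotic variance gives SGD a smaller limiting covariance. These results do not say how large the gain can be when both the chain and the algorithm are chosen optimally.

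In this paper we answer that question for finite sums of $n$ functions at high accuracy. Like the methods of [5], our algorithms use the sampled gradient and do not see its index. This restriction matters: with visible indices, about $n\log n$ independent samples already give a full gradient. Without indices, independent sampling requires $\Omega(n^2)$ samples at high accuracy, and $\tilde O(n^2)$ samples recover a full gradient exactly. These two results, due to Arjevani [1] and Arjevani, Daniely, Jegelka and Lin [2], are the closest to ours. A cyclic order needs only $n$ samples, but it never mixes. We ask what is possible when the mixing time stays bounded as $n$ grows.

**Main contributions.** Consider data-independent chains whose distance to stationarity is at most $A\rho^t$, with $A,\rho$ fixed and $n$ large. Put
$$\theta=\theta(\rho)=\min\{2,\;1+\log_2(1/\rho)\}.\tag{1}$$

- For every such chain, every algorithm needs more than $n^{\theta-\varepsilon}$ gradients to reach accuracy of order $n^{-2}$ on one-dimensional quadratics (Theorem 1). The chain may be nonreversible and may have any number of hidden states.
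- For a suitable constant $A=A(\rho,\varepsilon)$, we construct a chain from which a full gradient is recovered exactly, with high probability, in $O(n^{\theta+\varepsilon})$ samples (Theorem 2). Taking $\rho$ near $1$ brings the quadratic cost down to nearly linear, with a mixing time independent of $n$.
- On one quadratic problem in dimension $n$, no such chain lets an unprojected method with preset coefficients beat the independent-sample error $\sigma^2/(2\mu K)$, apart from lower-order terms (Theorem 3). This covers AMGD with arbitrary step sizes.

Several ingredients are borrowed. The lower bound uses Le Cam's method [16], the hybrid argument of cryptography, and a splitting of the transition kernel in the spirit of Nummelin [13]. The construction uses synchronizing prefixes [8] and the idea, familiar from DNA storage [9], of writing an address into each unordered fragment. Theorem 3 combines the martingale decomposition from the Poisson equation [11] with a Cramér–Rao argument. To our knowledge, the exponent (1) and the threshold $\rho=1/2$ are new.

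## 2 Markov samplers with hidden indices

Let $[n]=\{0,\dots,n-1\}$ with $n\ge2$. We consider
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i\in[n]}F(x;i),\tag{2}$$
and write $G(x;i)=\nabla F(x;i)$.

A *sampler* consists of an irreducible aperiodic chain $\{\xi_k\}$ on a finite set $\Xi$ and a map $I:\Xi\to[n]$. The chain has transition matrix $P$ and stationary law $\nu$, and $I$ must be uniform under $\nu$. We write $I_k=I(\xi_k)$. The sampler may depend on $n$, but not on $F$ or on the iterates. Its distance to stationarity is the nonincreasing function
$$\Delta(t)=\max_{z\in\Xi}\|P^t(z,\cdot)-\nu\|_{TV}.$$

**Assumption 1.** There are $A\ge1$ and $\rho\in(0,1)$ such that $\Delta(t)\le A\rho^t$ for all $t\ge0$.

This is the usual quantitative form of the condition $\tau(\gamma)=C\log(1/\gamma)$ on the mixing time in [5]. As $\gamma\to0$, their constant $C$ corresponds to $1/\log(1/\rho)$.

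**Assumption 2.** Each $G(\cdot;i)$ is $L$-Lipschitz, $\|G(x;i)-\nabla f(x)\|\le\sigma$ for all $x$ and $i$, and $f$ is $\mu$-strongly convex. We denote the minimizer by $x^*$.

An *algorithm* knows the sampler and all parameters, and may be randomized. At step $k$ it chooses a point $y_k$ and receives $G(y_k;I_k)$. It observes neither $I_k$ nor $\xi_k$. After $K$ steps it returns $\hat x$. Our lower bounds start the chain from $\nu$, so they also hold for a worst-case initial state. Our upper bound holds from every initial state.

Before the analysis, we explain where (1) comes from. If the data take only two values, each answer carries one bit. A sampler can spell out an index by alternating between two data points, but this takes $\log_2 n$ steps. Under Assumption 1 it remembers the index for that long with probability about $\rho^{\log_2n}$. Spelling out all $n$ indices then takes about $n\rho^{-\log_2n}$ steps. Counting frequencies takes about $n^2$ steps, and (1) is the smaller of the two exponents. The main work is to show that no other use of dependence does better.

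## 3 Lower bound: Arbitrary algorithms

For $b\in\{0,1\}^n$, consider the one-dimensional problem
$$F(x;i)=\frac\mu2\Big(x-\frac{\sigma b_i}{\mu}\Big)^2,\qquad x^*=\frac{\sigma}{\mu n}\sum_i b_i.\tag{3}$$
It satisfies Assumption 2 for every $L\ge\mu$. The answer at step $k$ is equivalent to the bit $Y_k=b_{I_k}$, whatever the query. Let $\mathcal L_b$ be the law of $(Y_1,\dots,Y_K)$.

Extend the stationary chain to all integer times. Fix $a\in(0,1]$ and positive integers $r,s$ such that
$$\Delta(r)\le2^{-ar},\qquad\Delta(s)\le n^{-2},\qquad s\ge r+\log_2n.\tag{4}$$
The *record* of the window $[-2s,2s]$ is
$$W=\big(\xi_{-2s},\dots,\xi_{-s};\;\;Y_{-s+1},\dots,Y_{2s};\;\;\xi_s,\dots,\xi_{2s}\big).\tag{5}$$
It reveals the hidden states near both ends, and only bits in the middle. Put $p_b(w,i)=\mathbb P_b(W=w,\,I_0=i)$.

The analysis rests on two lemmas. The first says that, within a fixed set containing at least half of the indices, the central index is hard to guess from the record.

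**Lemma 1.** Under (4), there is a set $\mathcal G\subset[n]$ with $|\mathcal G|\ge n/2$ such that, for every $b$,
$$\sum_w\max_{i\in\mathcal G}p_b(w,i)\le3\cdot4^rs^3n^{-a}.$$

The second turns this local statement into a bound on the whole trajectory.

**Lemma 2.** Under (4), there are numbers $h(b,i)\ge0$ such that
$$\sum_{i\in\mathcal G}h(b,i)\le36\cdot4^rs^4n^{-a}\quad\text{for every }b,\tag{6}$$
and, whenever $K\le n^2$ and $b,b'$ differ only in coordinate $i$,
$$\|\mathcal L_b-\mathcal L_{b'}\|_{TV}\le10s\sqrt K\Big(\sqrt{h(b,i)}+\sqrt{h(b',i)}+\frac{6s}n\Big).\tag{7}$$

*Sketch of proofs.* Complete proofs are in Appendices A.1 and A.2. For Lemma 1, we split $P^r$ into a part dominated by $\nu$ and a remainder of mass at most $2^{-ar}$. A run of $k$ remainder blocks has probability at most $2^{-akr}$, and it improves a guess by a factor of order $2^{kr}$ at most.

For Lemma 2, the difficulty is that a hidden chain need not mix once we condition on its observations. We pass from $b$ to $b'$ in $5s$ stages, each of which changes bits only in well-separated windows. Nearby visits to $i$ must be changed together, since otherwise a sampler that repeats indices would expose the intermediate stages. ∎

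**Theorem 1.** Fix $A\ge1$, $\rho\in(0,1)$ and $\varepsilon>0$, and let $n\ge n_0(A,\rho,\varepsilon)$. For every sampler satisfying Assumption 1, every $1\le K\le n^{\theta-\varepsilon}$ and every algorithm, there is a problem of the form (3) on which, with probability at least $1/4$,
$$f(\hat x)-f(x^*)\;\ge\;\frac{\sigma^2}{\mu K\,n^{2-\theta+\varepsilon}}\;\ge\;\frac{\sigma^2}{\mu n^2}.\tag{8}$$

**Remark 1.** If $\rho\le1/2$, then $\theta=2$. In that case no choice of chain and algorithm improves the rate $\sigma^2/(\mu K)$ by more than a factor $n^\varepsilon$, at any horizon up to $n^{2-\varepsilon}$. The theorem also holds on the compact domain $[0,\sigma/\mu]$, where gradients are bounded as in [5]. It remains true if each step reveals the whole function $F(\cdot;I_k)$.

*Proof of Theorem 1.* Choose $a\in(0,\theta-1)$ with $1+a>\theta-\varepsilon/2$. Since $a<\log_2(1/\rho)$, condition (4) holds with a constant $r$ and with $s=O(\log n)$. The constants depend only on $A,\rho,\varepsilon$.

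Let $N=|\mathcal G|$. Let $\mathcal R_j$ be the average of $\mathcal L_b$ over all $b$ that are supported on $\mathcal G$ and have $j$ ones. Suppose $N/4\le j\le3N/4$. Draw such a $b$ uniformly, draw $i$ uniformly from its zeros in $\mathcal G$, and flip that bit to obtain $b'$. Then $b'$ is uniform among the vectors on $\mathcal G$ with $j+1$ ones, and given $b'$, the index $i$ is uniform among its ones.

In both descriptions $i$ ranges over at least $n/8$ indices. Hence (6) gives
$$\max\{\mathbb E\,h(b,i),\ \mathbb E\,h(b',i)\}\le288\cdot4^rs^4n^{-1-a}.$$
By (7), the convexity of total variation and Jensen's inequality, for large $n$,
$$\|\mathcal R_j-\mathcal R_{j+1}\|_{TV}\le400\cdot2^rs^3\sqrt{Kn^{-1-a}}\le\kappa:=\sqrt{Kn^{-\theta+\varepsilon/2}}.$$

We have $n^{-1+\varepsilon/4}\le\kappa\le n^{-\varepsilon/4}$. So for large $n$ the integer $J=\lfloor1/(2\kappa)\rfloor$ satisfies $1/(4\kappa)\le J\le N/4$. With $j_0=\lceil N/4\rceil$, the triangle inequality gives $\|\mathcal R_{j_0}-\mathcal R_{j_0+J}\|_{TV}\le1/2$.

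The minimizer is constant within each of these two mixtures, and the two values differ by $\sigma J/(\mu n)$. Consider the test that selects the value nearer to $\hat x$. It errs with probability at least $1/4$ under one mixture, and hence under some $b$. Whenever it errs,
$$f(\hat x)-f(x^*)\ge\frac{\sigma^2J^2}{8\mu n^2}\ge\frac{\sigma^2n^{\theta-\varepsilon/2}}{128\,\mu Kn^2}.$$
This gives (8) for large $n$. ∎

## 4 Convergence analysis: A matching sampler

Our sampler runs in independent episodes, and each episode tries to spell out one index. An interrupted attempt must be recognizable, so every episode begins by repeating its index $m$ times. But forcing episodes to last at least $m$ steps can make the chain nearly periodic, which would spoil the rate $\rho$. The next lemma supplies episode lengths that avoid this.

**Lemma 3.** Let $\lambda\in(0,1)$ and $m\ge3$. There are an integer random variable $T\ge m$, an integer $M$ and a constant $C_0$ with the following properties.

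1. The numbers $q_k=\mathbb P(T>k)$ satisfy $q_{k+1}\ge\lambda q_k$ for all $k\ge0$, with equality for $k\ge M$.
2. Start a renewal process at time $0$, with gaps distributed as $T$. The probability $u_k$ of a renewal at time $k$ satisfies $|u_k-1/\mathbb ET|\le C_0\lambda^k$.

**The words.** Let $i_1,\dots,i_p$ be the binary digits of $i\in[n]$, where $p=\lceil\log_2n\rceil$, and let $\beta\in\{0,1\}$. Cut the string $(\beta,i_1\oplus\beta,\dots,i_p\oplus\beta)$ into pieces of length $m-2$, the last possibly shorter. Append $01$ to each piece, concatenate the results, and put a $1$ in front. We call this string the *core*, and define
$$c(i,\beta)=0^m\;\text{core}\;(01)^m.$$
All words have the same length $\Lambda=\frac m{m-2}\log_2n+O(m)$. After its first $m$ symbols, a word contains no run of $m$ equal symbols. Number the symbols $c_0,\dots,c_{\Lambda-1}$, and put $c_k=0$ for $k\ge\Lambda$.

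**The sampler.** A state is a triple $(i,\beta,k)$, where $0\le k\le\bar k=\max\{M,\Lambda\}$ is the capped age of the episode. Its index is
$$I(i,\beta,k)=i+c_k(i,\beta)\pmod n.$$
With probability $q_{k+1}/q_k$ the chain moves to $(i,\beta,\min\{k+1,\bar k\})$. Otherwise it starts a new episode at $(i',\beta',0)$, with $(i',\beta')$ uniform.

**Lemma 4.** This chain is a sampler. For every $\rho\in(\lambda,1)$ it satisfies Assumption 1, with $A$ depending only on $\lambda,m,\rho$.

**The decoder.** Query a fixed point $y$ repeatedly, and write $g_i=G(y;i)$, with indices modulo $n$. Suppose $\Lambda$ consecutive answers are obtained from some word $c(i,\beta)$ by replacing $0$ with a vector $g$ and $1$ with a vector $g'\ne g$. We then say that these answers *read* $(i,g,g')$.

**Lemma 5.** If some answers read $(i,g,g')$, then $g=g_i$ and $g'=g_{i+1}$.

Lemmas 3–5 are proved in Appendix A.3.

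**Theorem 2.** Fix $\rho\in(0,1)$ and $\varepsilon>0$. There are constants $A,C$, depending only on $\rho$ and $\varepsilon$, such that for every $n$ some sampler satisfying Assumption 1 has the following property. For any differentiable components, any point $y$, any initial state and any $\delta\in(0,1)$, the gradient $\nabla f(y)$ can be computed exactly, with probability at least $1-\delta$, from
$$B(\delta)\le Cn^{\theta+\varepsilon}\log(2/\delta)$$
consecutive queries at $y$. The computation uses exact equality tests between answers.

*Proof.* If $\rho\le1/2$, we use independent sampling and the rounding idea of [2]. There are at most $n$ distinct answers, and the probability of each is a multiple of $1/n$. By Hoeffding's inequality, after $\lceil2n^2\log(2n/\delta)\rceil$ queries all empirical frequencies round to the correct multiples, with probability at least $1-\delta$.

If $\rho>1/2$, choose $\lambda<\rho$ and $m$ such that
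$$\frac m{m-2}\log_2\frac1\lambda<\log_2\frac1\rho+\varepsilon,\tag{9}$$
and use the sampler above.

From any state, a new episode starts within $M+1$ steps with probability at least $1-\lambda$. That episode has a prescribed value of $i$ and lasts at least $\Lambda$ steps with probability $q_{\Lambda-1}/n\ge\lambda^\Lambda/n$. Thus each stretch of $M+\Lambda$ steps contains a complete word for $i$ with conditional probability at least $(1-\lambda)\lambda^\Lambda/n$. Put
$$B(\delta)=(M+\Lambda)\Big\lceil\frac{n\log(n/\delta)}{(1-\lambda)\lambda^\Lambda}\Big\rceil.$$
By (9), this has the claimed size. By a union bound, with probability at least $1-\delta$ the first $B(\delta)$ steps contain a complete word for every $i$.

On this event, the decoder reads $(i,g_i,g_{i+1})$ for every $i$ with $g_i\ne g_{i+1}$. By Lemma 5 it reads nothing else. If it reads nothing, all $g_i$ are equal and any answer equals $\nabla f(y)$. Otherwise it knows every position at which the cyclic list $g_0,\dots,g_{n-1}$ changes, and the value after each change. This determines the list and its average. ∎

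Any deterministic gradient method can now be run on the decoded gradients.

> **Algorithm 1: Accelerated method with decoded gradients**
>
> **Initialize:** a point $y_0=x_0$, an integer $N\ge1$ and $\delta\in(0,1)$.
>
> **Iterations:** For $k=1,\dots,N$, obtain $\hat g_k$ from $B(\delta/N)$ queries at $y_{k-1}$ as in Theorem 2, and set
> $$x_k=y_{k-1}-\frac{\hat g_k}L,\qquad y_k=x_k+\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\,(x_k-x_{k-1}).$$
> **Output:** $x_N$.

With probability at least $1-\delta$ all the gradients are exact. For $L$-smooth, $\mu$-strongly convex $f$, Nesterov's bound [12, §2.2] (also [4, Theorem 3.18]) then gives
$$f(x_N)-f(x^*)\le L\|x_0-x^*\|^2e^{-N\sqrt{\mu/L}}.\tag{10}$$

**Corollary 1.** Fix $0<\mu\le L$, $\sigma>0$, $c>2$, $\rho\in(0,1)$ and $\varepsilon>0$. Consider the task of reaching $f(\hat x)-f(x^*)\le n^{-c}$, with probability at least $0.9$, on every problem that satisfies Assumption 2 and $\|x^*\|\le\sigma/\mu$.

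1. For every $A$ and all large $n$, no sampler satisfying Assumption 1 allows this with at most $n^{\theta-\varepsilon}$ queries.
2. For some $A=A(\rho,\varepsilon)$ and all large $n$, some sampler satisfying Assumption 1 allows this with at most $n^{\theta+\varepsilon}$ queries.

*Proof.* Part 1 follows from (8). For part 2, apply Theorem 2 with $\varepsilon/2$, and use (10) with $x_0=0$ and $N=O(\log n)$. ∎

**Remark 2.** Within the range $\rho>1/2$, slower mixing lowers the optimal exponent. This is the reverse of the dependence in worst-case guarantees such as those of [3, 5]. The construction is meant to identify the limit, and we do not propose it as a practical method.

## 5 Lower bound: Accelerated Markov gradient descent

Algorithm 1 processes its samples nonlinearly. We now show that tuning AMGD cannot replace this step.

Call a method *linear* if every query, and the output, equals $x_0$ plus a linear combination of earlier answers. The scalar coefficients may depend on the sampler, the horizon and the problem parameters. They may be random, provided they are independent of the samples. This class contains SGD, momentum, mini-batching and iterate averaging. It also contains both algorithms of [5] with arbitrary preset step sizes, when they are run on $\mathbb R^d$ with the Euclidean distance and $\bar x_0=x_0$.

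Let $e_i$, $i\in[n]$, be the standard basis of $\mathbb R^n$, and let $\bar e$ be its average. Consider
$$F(x;i)=\frac\mu2\|x-x^*\|^2+\sigma\langle e_i-\bar e,\,x\rangle,\qquad\|x_0-x^*\|=D>0.\tag{11}$$
This problem satisfies Assumption 2.

**Theorem 3.** For any sampler, put $H=\sum_{t\ge0}\sqrt{\Delta(t)}$. On problem (11), every linear method satisfies, for every $K\ge1$,
$$\mathbb Ef(\hat x)-f(x^*)\ge\Big(1-\frac{1+8H}n\Big)\frac{\sigma^2}{2\mu\big(K+4H^2+\sigma^2/(\mu D)^2\big)}.$$

The proof is in Appendix A.4.

**Remark 3.** Under Assumption 1 we have $H\le\sqrt A/(1-\sqrt\rho)$, which does not grow with $n$. With independent samples, a step of size $1/\mu$ along the average of $K$ answers has error $(1-1/n)\sigma^2/(2\mu K)$ on (11). So, for large $n$ and $K$, these chains do not even improve the leading constant for linear methods. Shuffling methods such as [14] escape the theorem because their sampling order is periodic.

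## 6 Conclusion

We have determined the exponent of $n$ in the complexity of high-accuracy strongly convex finite-sum optimization with hidden indices, under the best data-independent sampler with geometric mixing rate $\rho$. For $\rho\le1/2$ it equals the exponent for independent samples. For larger $\rho$ it is strictly smaller, and it tends to $1$ as $\rho\to1$. Unprojected AMGD with preset step sizes does not share in this gain.

Three questions remain open. For $\rho>1/2$, our bounds are not tight at accuracies coarser than $n^{-2}$. The prefactor $A$ in Theorem 2 depends on $\varepsilon$, and we do not determine the exponent for a prescribed prefactor such as $A=1$ when $\rho>1/2$. Finally, we make no claim that the joint dependence on $n$ and $L/\mu$ in Algorithm 1 is optimal.

## A Appendix

### A.1 Proof of Lemma 1

Put $\eta=2^{-ar}$ and $k_0=\lceil(\log_2n)/r\rceil$. Then $k_0r\le s$ and $\eta^{k_0}\le n^{-a}$. Define
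$$S(z,z')=\big(P^r(z,z')-\nu(z')\big)_+.$$
The row sums of $S$ are at most $\Delta(r)\le\eta$, and $P^r(z,z')-S(z,z')\le\nu(z')$.

**Splitting.** Divide time into blocks $(jr,(j+1)r]$. Given the path, mark the blocks independently. A block with $\xi_{jr}=z$ and $\xi_{(j+1)r}=z'$ is *sticky* with probability $S(z,z')/P^r(z,z')$, and *fresh* otherwise. Conditionally on the path and the marks up to time $jr$, with $\xi_{jr}=z$, the next block satisfies
$$\mathbb P(\text{sticky, ends at }z')=S(z,z'),\qquad\mathbb P(\text{fresh, ends at }z')\le\nu(z').\tag{12}$$

**The set $\mathcal G$.** Let $\alpha_k(i)$ be the mass that $\nu S^k$ gives to the states with index $i$. Then $\sum_i\alpha_k(i)\le\eta^k$. Define
$$\mathcal G=\{i:\ \alpha_k(i)\le2k_0\eta^k/n\ \text{ for all }0\le k<k_0\}.$$
Each $k$ excludes at most $n/(2k_0)$ indices, so $|\mathcal G|\ge n/2$. This set does not depend on $b$.

**Counting records.** For $0\le k,l<k_0$, let $\mathcal A_{k,l}$ be the event that exactly $k$ consecutive sticky blocks immediately precede time $0$, and exactly $l$ immediately follow it. By (12), $\mathbb P(\mathcal A_{k,l})\le\eta^{k+l}$. The probability that none of these events occurs is at most $2\eta^{k_0}\le2n^{-a}$.

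Fix $k,l$ and split the record as $W=(W^-,W^0,W^+)$. Here $W^0$ consists of the $(k+l+2)r$ bits at times in $(-(k+1)r,(l+1)r]$. The part $W^-$ contains the left states and the earlier bits, and $W^+$ contains the later bits and the right states. We claim that
$$\mathbb P_b(W=w,\,I_0=i,\,\mathcal A_{k,l})\le\mathbb P_b(W^-=w^-)\;\alpha_k(i)\,\eta^l\;\mathbb P_b(W^+=w^+).\tag{13}$$

To see this, drop the constraint on $W^0$ and follow the unnormalized law of the state forward in time, using (12).

- After the left fresh block, this law is at most $\mathbb P_b(W^-=w^-)\,\nu$.
- After $k$ sticky blocks and the constraint $I_0=i$, its mass is at most $\mathbb P_b(W^-=w^-)\,\alpha_k(i)$.
- The next $l$ sticky blocks multiply the mass by at most $\eta^l$.
- After the right fresh block, the law is at most that mass times $\nu$.

Since $W^+$ is a function of the path from time $(l+1)r$ onward, (13) follows.

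Maximize (13) over $i\in\mathcal G$ and sum over $w$. The result is at most $2^{(k+l+2)r}\cdot2k_0\eta^{k+l}/n$. The same sum is also at most $\mathbb P(\mathcal A_{k,l})\le\eta^{k+l}$. Since $\min\{1,x\}\le x^a$ for $x\ge0$,
$$\sum_w\max_{i\in\mathcal G}\mathbb P_b(W=w,I_0=i,\mathcal A_{k,l})\le2k_04^r\eta^{k+l}\Big(\frac{2^{(k+l)r}}n\Big)^a=2k_04^rn^{-a}.$$
Summing over $k,l$ and adding the remaining event gives $(2k_0^34^r+2)n^{-a}\le3\cdot4^rs^3n^{-a}$. ∎

### A.2 Proof of Lemma 2

Call $t$ a *visit* to $i$ if $I_t=i$. Define
$$Q_{b,i}(w)=\mathbb P_b\big(W=w,\ \text{no visit to }i\text{ in }[-2s,2s]\big),$$
$$h(b,i)=\sum_w\min\Big\{p_b(w,i),\ \frac{p_b(w,i)^2}{Q_{b,i}(w)}\Big\}.$$
When $Q_{b,i}(w)=0$, the minimum means its first entry. Note that $Q_{b,i}$ does not depend on $b_i$.

**Proof of (6).** Fix $w$ of positive probability, and let $p^*=\max_{i\in\mathcal G}p_b(w,i)$. The window has $4s+1$ times. So at most $8s+2$ indices are visited with conditional probability above $1/2$, given $W=w$. Each such index in $\mathcal G$ contributes at most $p^*$.

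Every other index has $Q_{b,i}(w)\ge\mathbb P_b(W=w)/2$. Those in $\mathcal G$ together contribute at most $2p^*\sum_ip_b(w,i)/\mathbb P_b(W=w)\le2p^*$. The total is at most $(8s+4)p^*\le12sp^*$, and Lemma 1 gives (6).

**Intermediate observations.** Fix $b,b'$ that differ only at $i$. The *leader* of a visit $u$ to $i$ is the earliest visit to $i$ in $[u-s,u]$. For $0\le j\le5s$ define
$$Y_u^j=\begin{cases}b_i'&\text{if }I_u=i\text{ and its leader has residue in }\{0,\dots,j-1\}\text{ modulo }5s,\\ b_{I_u}&\text{otherwise.}\end{cases}$$
Then $Y^0$ is the observation under $b$, and $Y^{5s}$ is the observation under $b'$. Each $Y_u^j$ is a function of the states in $[u-s,u]$. The bits $Y_u^j$ and $Y_u^{j+1}$ can differ only if $u\in[t,t+s]$ for a visit $t\equiv j\pmod{5s}$.

**Reduction to independent windows.** Fix $j<5s$, and let
$$\mathcal T=\{t\in[1-s,K]:\ t\equiv j\pmod{5s}\}.$$
Then $|\mathcal T|\le K$. For $t\in\mathcal T$ and $j'\in\{j,j+1\}$, let $W_t^{j'}$ be the record (5), shifted to $t$ and formed with the bits $Y^{j'}$. It is a function of the path in the window $[t-2s,t+2s]$, and its law does not depend on $t$. Call this law $\pi$ for $j'=j$ and $\pi'$ for $j'=j+1$.

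We claim that a single Markov kernel produces $(Y_u^{j'})_{1\le u\le K}$ from $(W_t^{j'})_{t\in\mathcal T}$, for both values of $j'$. Given the paths in all windows, the law of the states outside them depends only on the window endpoints. These endpoints are recorded, so the outside states can be simulated.

Now let $u\in[1,K]$ be a time whose bit is not recorded. Then $u\notin(t-s,t+2s]$ for all $t\in\mathcal T$, so $[u-s,u]$ avoids every hidden interval $(t-s,t+s)$. The bit at $u$ is therefore a function of recorded and simulated states. It is the same function for both values of $j'$, because $[u-s,u]$ contains no time congruent to $j$. This proves the claim.

Consecutive windows are $s$ steps apart, so the joint law of their paths is within $K\Delta(s)$ of the product law. The Hellinger distance $\|\sqrt\pi-\sqrt{\pi'}\|_2$ bounds total variation, and its square is subadditive over products [16, §2.4]. Hence
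$$\big\|\mathrm{Law}(Y^j_{1:K})-\mathrm{Law}(Y^{j+1}_{1:K})\big\|_{TV}\le2K\Delta(s)+\sqrt K\,\|\sqrt\pi-\sqrt{\pi'}\|_2.\tag{14}$$

**One window.** Shift the center of the window to $0$. The two records agree when $I_0\ne i$. Let $\pi_0$ be their common unnormalized law on this event. Then $\pi_0\ge Q_{b,i}=Q_{b',i}$.

Let $\mathcal B$ be the event that the window contains two visits to $i$ more than $s$ apart. By a union bound,
$$\mathbb P(\mathcal B)\le\frac{(4s+1)^2}2\cdot\frac1n\Big(\frac1n+\Delta(s)\Big)\le\frac{(4s+1)^2}{n^2}.$$
Outside $\mathcal B$, every visit with a recorded bit has the same leader, namely the first visit in the window. The record then equals the ordinary record under $b$ or under $b'$. Therefore
$$\pi_0(w)\le\pi(w)\le\pi_0(w)+p_b(w,i)+p_{b'}(w,i)+e(w),$$
where $e\ge0$ and $\sum_we(w)\le\mathbb P(\mathcal B)$.

For $x_0\ge0$, the function $x\mapsto\sqrt{x_0+x}-\sqrt{x_0}$ is increasing and subadditive, and its square is at most $\min\{x,x^2/x_0\}$. It follows that
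$$\|\sqrt\pi-\sqrt{\pi_0}\|_2\le\sqrt{h(b,i)}+\sqrt{h(b',i)}+\frac{4s+1}n.$$
The same bound holds for $\pi'$. Insert both into (14), use $K\Delta(s)\le\sqrt K/n$, and sum over the $5s$ values of $j$. Since $4s+2\le6s$, we obtain (7). ∎

### A.3 Proofs of Section 4

**Proof of Lemma 3.** The function
$$\Phi(\omega)=\exp\Big(\sum_{j=1}^{m-1}\frac{(1-\lambda^j)\omega^j}j\Big)$$
is entire, has no zeros, and has nonnegative Taylor coefficients. Put $\gamma_j=1$ for $j<m$ and $\gamma_j=\lambda^j$ for $j\ge m$. Near $0$,
$$\frac{\Phi(\omega)}{1-\lambda\omega}=\exp\Big(\sum_{j\ge1}\frac{\gamma_j\omega^j}j\Big)=:\sum_{k\ge0}\tilde q_k\omega^k.$$

This series agrees with $1/(1-\omega)$ through degree $m-1$, so $\tilde q_k=1$ for $k<m$. Differentiation gives $k\tilde q_k=\sum_{j=1}^k\gamma_j\tilde q_{k-j}$. Subtracting the same identity for $k-1$ gives
$$k(\tilde q_k-\tilde q_{k-1})=\sum_{j=2}^k(\gamma_j-\gamma_{j-1})\tilde q_{k-j}\le0.$$

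By uniform convergence, there is $M\ge m$ such that the degree-$M$ Taylor polynomial $\Phi_M$ has no zero in the disc $|\omega|\le1/\lambda$. Define
$$Q(\omega)=\sum_{k\ge0}q_k\omega^k=\frac{\Phi_M(\omega)}{1-\lambda\omega}.$$
Then $q_k=\tilde q_k$ for $k\le M$. The difference $q_{k+1}-\lambda q_k$ is a coefficient of $\Phi_M$, so it is nonnegative and vanishes for $k\ge M$. Thus $q_k$ is nonincreasing, equals $1$ for $k<m$, and tends to $0$. It is the tail of a random variable $T\ge m$ with property 1.

The renewal probabilities have generating function
$$\sum_{k\ge0}u_k\omega^k=\frac1{1-\mathbb E\,\omega^T}=\frac1{(1-\omega)Q(\omega)}=\frac{1-\lambda\omega}{(1-\omega)\Phi_M(\omega)}.$$
Its only pole in $|\omega|\le1/\lambda$ is the simple pole at $1$, and $Q(1)=\mathbb ET$. Subtract $1/((1-\omega)\mathbb ET)$ and apply Cauchy's estimate on $|\omega|=1/\lambda$. This gives property 2. ∎

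**Proof of Lemma 4.** Every $q_k$ is positive and every episode ends almost surely, so the chain is irreducible. It has self-loops at age $\bar k$, so it is aperiodic.

At stationarity, $(i,\beta)$ is uniform and independent of the age. For fixed $k$, the symbol $c_k(i,\beta)$ is either a constant or a fair bit independent of $i$. Hence $i+c_k(i,\beta)$ is uniform modulo $n$.

It remains to bound $\Delta(t)$. We may use the uncapped age, since capping does not increase total variation. Its stationary law is $q_k/\mathbb ET$. Property 1 gives $q_{k+t}/q_k\le\lambda^{t-M}$ for all $k,t\ge0$.

Suppose a new episode starts at time $0$. At time $t$, the age equals $k\le t$ with probability $u_{t-k}q_k$, and $(i,\beta)$ is uniform given the age. The distance to stationarity is therefore at most
$$\sum_{k\le t}q_k\,|u_{t-k}-1/\mathbb ET|+\sum_{k>t}q_k\le C_1(t+1)\lambda^t.$$

From an arbitrary state, the next episode starts at time $t'$ with probability at most $\lambda^{t'-1-M}$. It starts after time $t$ with probability at most $\lambda^{t-M}$. Hence
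$$\Delta(t)\le\lambda^{t-M}+\sum_{t'=1}^t\lambda^{t'-1-M}C_1(t-t'+1)\lambda^{t-t'}\le C_2(t+1)^2\lambda^t.$$
The constants depend only on $\lambda$ and $m$. Since $\lambda<\rho$, Assumption 1 follows. ∎

**Proof of Lemma 5.** Let the answers occupy the times $t,\dots,t+\Lambda-1$. Every episode begins with $m$ equal indices. If an episode began at a position of the core, it would produce $m$ equal answers after the first $m$ positions of the pattern. These answers would lie inside the pattern, because $2m$ symbols follow the core. The pattern has no such run. So a single episode covers time $t+m-1$ and the whole core.

Let this episode have parameters $(i^*,\beta^*)$ and starting time $t_0$. An episode already in progress at the initial state is regarded as having started earlier. The answers at $t+m-1$ and $t+m$ differ. Therefore $g_{i^*}\ne g_{i^*+1}$, and equalities among the answers of this episode reproduce equalities among its symbols exactly. Also $t_0\le t$, since otherwise both of these times would be among the first $m$ steps of the episode.

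Thus the extended word $c(i^*,\beta^*)000\ldots$ has $m$ equal symbols followed by a different symbol, starting at position $t-t_0$. This happens only at position $0$. Hence $t_0=t$, $g=g_{i^*}$ and $g'=g_{i^*+1}$. The cores of $c(i,\beta)$ and $c(i^*,\beta^*)$ then coincide, so $i=i^*$. ∎

### A.4 Proof of Theorem 3

Let $g(z)=\sigma(e_{I(z)}-\bar e)$ and $U=\sum_{t\ge1}P^tg$. Since $P(g+U)=U$, the vectors
$$\zeta_t=g(\xi_t)+U(\xi_t)-U(\xi_{t-1})$$
are stationary martingale differences. Their variance is
$$v=\mathbb E\|\zeta_1\|^2=\mathbb E_\nu\|g\|^2+2\,\mathbb E_\nu\langle g,U\rangle=\sigma^2\Big[1-\frac1n+2\sum_{t\ge1}\Big(\mathbb P(I_0=I_t)-\frac1n\Big)\Big].$$

**A lower bound on $v$.** Let $\mathsf u$ be the uniform law on $[n]$, and let $p,p'$ be two laws on $[n]$. Apply $xy\ge x+y-1$ to $x=\min\{1,np_i\}$ and $y=\min\{1,np'_i\}$, and sum over $i$. This gives
$$n\sum_ip_ip'_i\ge1-\|p-\mathsf u\|_{TV}-\|p'-\mathsf u\|_{TV}.$$

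Given $\xi_{\lfloor t/2\rfloor}$, the indices $I_0$ and $I_t$ are independent. Take $p,p'$ to be their conditional laws. Then $\|p'-\mathsf u\|_{TV}\le\Delta(\lceil t/2\rceil)$. The mean of $\|p-\mathsf u\|_{TV}$ is the distance of the law of $(I_0,\xi_{\lfloor t/2\rfloor})$ from the product of its marginals, which is at most $\Delta(\lfloor t/2\rfloor)$. Hence
$$\mathbb P(I_0=I_t)-\frac1n\ge-\frac{\Delta(\lfloor t/2\rfloor)+\Delta(\lceil t/2\rceil)}n.$$
Summing over $t$ and using $\Delta\le\sqrt\Delta$, we obtain
$$v\ge v_0:=\sigma^2\Big(1-\frac{1+8H}n\Big).\tag{15}$$
The theorem is trivial if $v_0\le0$, so assume $v_0>0$.

**Arbitrary weights.** Let $\Pi$ denote averaging under $\nu$. The operator $P^j-\Pi$ has norm at most $2\Delta(j)$ on $L^\infty(\nu)$ and at most $2$ on $L^1(\nu)$. By interpolation, its norm on $L^2(\nu)$ is at most $2\sqrt{\Delta(j)}$.

For every vector-valued $\phi$, we have $\mathbb E\langle\zeta_{-j},\phi(\xi_0)\rangle=\mathbb E\langle\zeta_{-j},(P^j-\Pi)\phi(\xi_{-j})\rangle$. So $\mathbb E[\zeta_{-j}\mid\xi_0]$ has $L^2$ norm at most $2\sqrt{v\Delta(j)}$. Consequently
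$$Z=\sum_{t=1}^K\zeta_t+\sum_{t\le0}\mathbb E[\zeta_t\mid\xi_0]\qquad\text{satisfies}\qquad\mathbb E\|Z\|^2\le(K+4H^2)v.$$

For $1\le k\le K$, the Markov property gives
$$\mathbb E\langle g(\xi_k),Z\rangle=\sum_{t\le k}\mathbb E\langle g(\xi_k),\zeta_t\rangle=\sum_{j\ge0}\mathbb E\langle P^jg(\xi_1),\zeta_1\rangle=\mathbb E\langle(g+U)(\xi_1),\zeta_1\rangle=v.$$
By the Cauchy–Schwarz inequality, any real weights $w_1,\dots,w_K$ with sum $\bar w$ satisfy
$$\mathbb E\Big\|\sum_{k=1}^Kw_kg(\xi_k)\Big\|^2\ge\frac{\bar w^2v}{K+4H^2}.\tag{16}$$

**Linear methods.** Condition on the coefficients of the method. On (11), the answer at step $k$ is
$$\mu(y_k-x_0)+\big[\mu(x_0-x^*)+g(\xi_k)\big].$$
By induction, each $y_k-x_0$ is a deterministic linear combination of the earlier bracketed terms, and so is $\hat x-x_0$. Hence, for some deterministic weights,
$$\hat x-x^*=(1-\bar w)(x_0-x^*)-\frac1\mu\sum_{k=1}^Kw_kg(\xi_k).$$
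The sum has mean zero. Using (16) and minimizing over $\bar w$,
$$\mathbb Ef(\hat x)-f(x^*)\ge\frac\mu2\Big[(1-\bar w)^2D^2+\frac{\bar w^2v}{\mu^2(K+4H^2)}\Big]\ge\frac v{2\mu\big(K+4H^2+v/(\mu D)^2\big)}.$$
The last expression increases with $v$. The theorem follows from (15) and $v_0\le\sigma^2$. ∎
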